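\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\msg}{msg}
\DeclareMathOperator{\key}{key}

\title{The Price of Non-Oblivious Training Dynamics\\ in Graph Neural Network Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neighbor sampler for a graph neural network (GNN) estimates embeddings that move during training, partly in response to the sampler itself. Regret bounds for bandit samplers leave open how small the approximation error can be and what this feedback costs. We determine the minimax cost of sampling at every fixed depth, up to logarithmic factors. On graphs with $n$ nodes and drift $\delta$ per step, a small error $\eps\ge\delta$ takes $(\delta/\eps)\Phi$ node evaluations per step. Here $\Phi=n^{1/2}$ if the dynamics are oblivious, and $\Phi=n^{2/3}$ if they can react to the sampled nodes. If they can react only to the released $d$-dimensional embedding, then $\Phi=n^{1/2}$ for one layer, but $\Phi=\min\{n^{3/5}d^{1/5},n^{2/3}\}$ for two or more. With an arbitrarily small loss in the exponent, this last lower bound holds for ReLU graph convolutional networks of constant depth. The optimal samplers are biased, and we prove that they have to be.
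\end{abstract}

\section{Introduction}

Graph neural networks build the embedding of a node by repeatedly averaging over neighbors and applying a nonlinear map \cite{kipf}. On a large graph a few layers already reach very many nodes, so the embedding is usually estimated from a sample \cite{sage}. A new estimate is needed at every training step, and the embeddings move only a little between steps. A sampler should therefore be able to profit from its past. Some methods do so by storing old embeddings \cite{vrgcn,gas,cong}, and others by learning which neighbors to sample \cite{liu,thanos}.

Zhang, Wipf, Gan and Song \cite{thanos} made two observations about this setting. The environment is \emph{non-oblivious}, because earlier samples steer the optimizer. And exact unbiasedness may not be worth what it costs. They bounded the drift of the embeddings under stochastic gradient descent (SGD), and proved that their biased sampler, Thanos, has regret of order $(T\sqrt{\ln T})^{2/3}$.

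However, three questions remain (Section~\ref{sec:limits}). First, the oracle in that regret has an error of its own, so the smallest achievable error is unknown. Second, the analysis concerns one aggregation, whereas the network composes several. Third, it does not show whether non-obliviousness makes sampling harder, or whether bias makes it easier.

In this paper we answer these questions in the bounded-drift model. Section~\ref{sec:tree} gives a biased estimator that follows a deep embedding through a long period for about the cost of estimating it once. It keeps its sample for the whole period, which exposes the sample to the dynamics. Section~\ref{sec:protect} shows how to protect the sample. Section~\ref{sec:attack} shows that the protection cannot be made cheaper: from depth two on, an adversary who sees only the outputs can identify the sample and make it useless.

Section~\ref{sec:main} states the main result, a matching upper and lower bound for every depth and each of three kinds of dynamics. It then extends the lower bound to ReLU networks and proves that bias is necessary. All proofs are in the appendix.

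\section{Background}

\subsection{Graph Neural Networks under Training Dynamics}

\textbf{Graph Neural Networks.} A directed graph has $n$ nodes and known weights $a_{vi}\ge0$ with $\sum_i a_{vi}=1$. At step $t\in\{0,\dots,T-1\}$, node $i$ has an input embedding $h^{(0)}_{i,t}$, for example the output of a trainable encoder. The network computes
\[
h^{(l)}_{v,t}=\sigma^{(l)}_t\big(\mu^{(l)}_{v,t}\big),\qquad
\mu^{(l)}_{v,t}=\sum_i a_{vi}h^{(l-1)}_{i,t},\qquad l=1,\dots,L.
\]
The target is $h_t=h^{(L)}_{v_*,t}\in\R^d$ for a fixed root $v_*$. The other widths are arbitrary, and all norms are Euclidean. We call the inputs and layer maps of a step its \emph{data}. The depth $L$ is fixed. Constants may depend on $L$, and $\tO$ also hides powers of $\log(1/\eps)$.

\textbf{Training Dynamics.} We make three assumptions.
\begin{itemize}
\item \textbf{Lipschitz Layers:} each $\sigma^{(l)}_t$ is $1$-Lipschitz and $\sigma^{(l)}_t(0)=0$.
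\item \textbf{Bounded Inputs:} $\norm{h^{(0)}_{i,t}}\le1$.
\item \textbf{Bounded Drift:} $\norm{h^{(0)}_{i,t+1}-h^{(0)}_{i,t}}\le\delta$, and $\norm{\sigma^{(l)}_{t+1}(x)-\sigma^{(l)}_t(x)}\le\delta$ whenever $\norm x\le1$.
\end{itemize}
A graph convolutional network (GCN) has $\sigma^{(l)}_t(x)=\sigma(xW^{(l)}_t)$. Under the assumptions of \cite{thanos} it takes the above form after rescaling, with $\delta$ proportional to the step size. A dummy node with zero embedding completes the row sums. By induction on $l$, all embeddings lie in the unit ball and
\begin{equation}\label{eq:drift}
\norm{h^{(l)}_{v,t}-h^{(l)}_{v,s}}\le(l+1)\,\delta\,|t-s|.
\end{equation}

\subsection{Neighbor Sampling as a Tracking Game}

At step $t$ a sampler makes adaptive \emph{queries}. Each returns one input $h^{(0)}_{i,t}$ or one value $\sigma^{(l)}_t(x)$. The sampler then releases $y_t\in\R^d$. Memory and arithmetic are free, so a full forward pass takes $(L+1)n$ queries. The sampler has \emph{cost} $k$ and \emph{error} $\eps$ if it makes at most $kT$ queries in expectation and
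\[
\frac1T\sum_t\E\norm{y_t-h_t}^2\le\eps^2.
\]
An adversary chooses the data of each step before the sampler acts, subject to the three assumptions. We distinguish three kinds.
\begin{itemize}
\item An \textbf{oblivious} adversary sees nothing.
\item An \textbf{output-aware} adversary sees the earlier outputs. This models an optimizer that receives only the released embedding and draws its own samples for anything else.
\item A \textbf{sample-aware} adversary also sees the earlier queries. This is the non-oblivious adversary of \cite{thanos}. It covers backpropagation through the sampled nodes.
\end{itemize}
For each kind, $k^*$ is the infimum of the costs at which error $\eps$ is achievable against all adversaries of that kind, on every graph with at most $n$ nodes and for all hidden widths.

\subsection{Limitations of Existing Guarantees}\label{sec:limits}

\textbf{The Oracle Is Inaccurate.} Thanos averages $k$ current neighbor embeddings, and so does its oracle. The average of any $k$ out of $D$ orthonormal vectors is at squared distance $1/k-1/D$ from their mean. So even zero regret allows a constant error on embeddings that never move.

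\textbf{Depth Is Not Covered.} A guarantee for one aggregation takes the embeddings of the neighbors as observable. In a deeper network they must be estimated too. We will see that this changes the exponent.

\textbf{Lower Bounds Are Missing.} The optimality claim in \cite{thanos} refers to a lower bound for general bandits with noisy rewards. It does not limit the approximation error of a sampler, which observes embeddings and may store them.

\section{Towards Samplers That Reuse Their Samples}

Throughout, $0<\delta\le\eps\le1/80$ and $T\ge12/\delta$.

\subsection{Redesigning the Estimator}\label{sec:tree}

The estimator combines multilevel Monte Carlo \cite{giles,syed} with the fact that an old value is a cheap, inaccurate version of the current one. A few sampled nodes are refreshed often, and many are refreshed rarely.

Let $\eta\le\eps$ be the largest number of the form $2^i\delta$, $i\in\mathbb Z$, with
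\begin{equation}\label{eq:eta}
\big(25\log_2(2/\eta)\big)^{L/2}\eta\le\eps/48.
\end{equation}
Then $\eps/\eta=\tO(1)$ and $(L+1)\eta\le\eps/48$. Choose $R=2^J$ with $2\le R\le2/\eta$, and put $\tau_j=\max\{1,2^j\eta/\delta\}$ for $0\le j\le J$. The multiples of $\tau_0$ are \emph{ticks}. Time is cut into \emph{periods} of $\tau_J$ steps, each with at most $R$ ticks.

At the start of a period we set \emph{anchors} $\tilde h^{(l)}_v$. If $R\eta<1$, they are the exact embeddings, computed by a full pass. Otherwise they are zero. A \emph{cell} $(v,l,j)$ of \emph{level} $j$ holds an estimate of $h^{(l)}_{v,t}$. It is refreshed at the multiples of $\tau_j$, after its children.
\begin{itemize}
\item If $j=J$, the cell holds the anchor.
\item If $j<J$ and $l=0$, a refresh queries the input of $v$.
\item If $j<J$ and $l\ge1$, the cell has children. At its creation, for each $i=j,\dots,J-1$ and $r=1,\dots,4^{i-j}$, it independently draws a neighbor $u$ with probability $a_{vu}$. It then creates independent cells $(u,l-1,i)$ and $(u,l-1,i+1)$, whose contents we call $Y_{i,r}$ and $Y'_{i,r}$. A refresh at step $t$ stores
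\begin{equation}\label{eq:cell}
\sigma^{(l)}_t\Big(\Pi_1\Big[\sum_u a_{vu}\tilde h^{(l-1)}_u+\sum_{i=j}^{J-1}4^{j-i}\sum_{r=1}^{4^{i-j}}\big(Y_{i,r}-Y'_{i,r}\big)\Big]\Big).
\end{equation}
\end{itemize}
Here $\Pi_\rho$ is the projection onto the centered ball of radius $\rho$. A \emph{tracking tree} is a cell $(v_*,L,0)$ together with its descendants.

\begin{lemma}[Tracking Tree]\label{lem:tree}
Running a tree for a whole period takes at most $(3J)^LR^2$ queries, apart from the anchors. If the data up to step $t$ are independent of the tree, its top cell holds a value $Y_t$ with
\[
\E\norm{Y_t-h_t}^2\le(25J)^L\eta^2\le(\eps/48)^2.
\]
Both bounds also hold if all cells of level below $J$ are evaluated just once, at step $t$.
\end{lemma}

\subsection{Protecting a Reused Sample}\label{sec:protect}

Against an oblivious adversary, one tree per period suffices. Against a sample-aware adversary we draw a new tree at each of the at most $R$ ticks. Against an output-aware adversary we follow Hassidim et al.\ \cite{hassidim} and hide several copies behind noise.

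A \emph{bundle} is a set of $\tO(1)$ independent trees combined by a median rule. Take $g+1$ independent bundles with values $Z^0,\dots,Z^g$, and let $\rho=(L+2)\eps$. At the first tick of a period set $y=Z^0$. At each later tick set
\begin{equation}\label{eq:noisy}
y\leftarrow y+\frac1g\sum_{b=1}^g\Pi_\rho(Z^b-y)+\mathcal N\Big(0,\frac{\rho^2R}{g^2}I_d\Big).
\end{equation}
Release $\Pi_1(y)$ until the next tick.

\begin{lemma}[Protected Reuse]\label{lem:protect}
Let $d\le R$. With $\tO(\sqrt{dR})$ trees per period, rule \eqref{eq:noisy} achieves $\E\norm{y_t-h_t}^2\le\eps^2$ at every step against every output-aware adversary. For $L=1$ and any $d$, the same error is achievable with $4R^2$ queries per period, apart from the anchors.
\end{lemma}

In every case a period takes $\tO(R^2G(R))$ queries besides the anchors, where
\begin{equation}\label{eq:G}
G(R)=\begin{cases}
1&\text{oblivious, or output-aware with }L=1,\\
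\min\{\sqrt{dR},R\}&\text{output-aware with }L\ge2,\\
R&\text{sample-aware.}
\end{cases}
\end{equation}

\subsection{Accounting for What the Adversary Can Learn}\label{sec:attack}

With one layer, a sampler can replace its sample before the outputs reveal it. With two layers, replacing a sampled neighbor means estimating a new aggregate from scratch, and this can be expensive.

In our hard instance the root has about $G(w)$ neighbors, each with $w^2$ leaves. The leaves of a neighbor hold shares of a secret key and a copy of an encrypted message. Averaging assembles the key, and a Lipschitz layer decrypts the message. The drift bound lets the adversary change a message in about $\eps/\delta$ steps and a key in about $w\eps/\delta$ steps. The messages form an interactive fingerprinting code \cite{hu,su}. Using the outputs alone, the adversary finds the neighbors whose keys the sampler has read and silences them. To stay accurate, the sampler must read a constant fraction of all keys before they are replaced.

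\begin{lemma}[Hard Instances]\label{lem:hard}
There are constants $c,w_0>0$ with the following property. For each kind of adversary and each integer $w$ with $w_0\le w\le c/\eps$, there is a graph with at most $(L+1)w^2G(w)$ nodes on which error $\eps$ requires cost at least $c\,(\delta/\eps)\,wG(w)$. The layer maps are fixed and known to the sampler. For the oblivious adversary, $w=1$ is also allowed.
\end{lemma}

\section{Main Result: The Minimax Cost of Neighbor Sampling}\label{sec:main}

\begin{algorithm}[h]
\caption{Sampling with tracking trees}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the graph, $\delta$, $\eps$, $R$, and the kind of adversary.
\FOR{each period}
\STATE Discard all trees and set the anchors.
\STATE \emph{Oblivious:} draw one tree, run it, and release its value.
\STATE \emph{Output-aware, $L=1$:} run the one-layer sampler of Lemma~\ref{lem:protect}.
\STATE \emph{Output-aware, $L\ge2$, $d\le R$:} draw the bundles and follow \eqref{eq:noisy}.
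\STATE \emph{Otherwise:} at each tick evaluate a new tree once, and release its value until the next tick.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Minimax Cost]\label{thm:main}
Let $L\ge1$, $n\ge L+1$, $d\ge1$, $0<\delta\le\eps\le1/80$ and $T\ge12/\delta$. Then
\[
\Omega\Big(\frac\delta\eps\,\Phi\Big)\le k^*\le\tO\Big(\frac\delta\eps\,\Phi\Big),
\]
where
\[
\Phi=\begin{cases}
\min\{n^{1/2},\ \eps^{-1}\}&\text{oblivious, or output-aware with }L=1,\\
\min\{n^{3/5}d^{1/5},\ n^{2/3},\ d^{1/2}\eps^{-3/2},\ \eps^{-2}\}&\text{output-aware with }L\ge2,\\
\min\{n^{2/3},\ \eps^{-2}\}&\text{sample-aware.}
\end{cases}
\]
Algorithm~\ref{alg} attains the upper bound on every graph, with $\E\norm{y_t-h_t}^2\le\eps^2$ at every step. The oblivious and output-aware lower bounds hold even if the sampler may also query the data of earlier steps.
\end{theorem}

Under oblivious dynamics, a deep embedding is thus no harder to follow than a single average, up to logarithms. Non-obliviousness has a polynomial price. Against a sample-aware adversary with $n\ge\eps^{-3}$, it is near-optimal to forget everything and estimate afresh every $\eps/\delta$ steps. The last sentence of the theorem covers recursive variance reduction \cite{sarah,spider,cong,msvr}, which evaluates a sample at both old and new parameters.

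The hard instance for the middle case uses a Lipschitz layer that does not act coordinatewise, as the assumptions of \cite{thanos} allow. Nearly the same bound holds for standard layers.

\begin{theorem}[ReLU Networks]\label{thm:relu}
For every $\alpha>0$ there is $L_0\ge2$ such that the following holds for each $L\ge L_0$. Let $\Phi$ be the output-aware value in Theorem~\ref{thm:main}, and suppose that it exceeds a constant depending on $\alpha$ and $L$. Then there is a GCN on at most $n$ nodes for which error $\eps$ against output-aware adversaries requires cost at least $(\delta/\eps)\Phi^{1-\alpha}$. Its hidden layers are $x\mapsto\relu(xW^{(l)})$ and its last layer is linear. All its weight matrices are fixed, known, and of spectral norm at most $1$.
\end{theorem}

Finally we turn to bias. Call a sampler \emph{unbiased} if, for every admissible sequence of data, the mean of $y_t$ given the sampler's history before step $t$ equals $h_t$. For one aggregation, importance sampling \cite{liu} and control variates \cite{vrgcn} have this property.

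\begin{theorem}[Bias Is Necessary]\label{thm:bias}
Let $L=d=1$, with the identity as layer map. On a star with $n\ge2$ nodes, an unbiased sampler with error $\eps$ against oblivious adversaries has cost $\Omega\big(\min\{(\delta n/\eps)^{2/3},\eps^{-2}\}\big)$.
\end{theorem}

This minimum is at least $(\eps/\delta)^{1/3}$ times the sample-aware value of $(\delta/\eps)\Phi$. For slow drift, unbiasedness therefore costs more than the strongest adversary does. Table~\ref{tab} summarizes the bounds.

\begin{table}[h]
\centering
\caption{Queries per step for error $\eps$, with $d=O(1)$ and logarithms omitted.}\label{tab}
\begin{tabular}{llcc}
\toprule
Sampler&Adversary&$n\le\eps^{-2}$&$n\to\infty$\\
\midrule
Periodic full refresh&any&$(\delta/\eps)\,n$&unbounded\\
Unbiased, $L=1$ (lower bound)&oblivious&$(\delta n/\eps)^{2/3}$&$1/\eps^2$\\
\midrule
Optimal, any $L$&sample-aware&$(\delta/\eps)\,n^{2/3}$&$\delta/\eps^3$\\
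Optimal, $L\ge2$&output-aware&$(\delta/\eps)\,n^{3/5}$&$\delta/\eps^{5/2}$\\
Optimal, $L=1$&output-aware&$(\delta/\eps)\,n^{1/2}$&$\delta/\eps^2$\\
Optimal, any $L$&oblivious&$(\delta/\eps)\,n^{1/2}$&$\delta/\eps^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

Sato et al.\ \cite{sato} show that a fixed GNN can be approximated with a number of samples independent of the graph size. Syed and Wang \cite{syed} obtain nearly the Monte Carlo rate for nested expectations of fixed depth. Neither treats drift. Historical embeddings \cite{vrgcn,gas,cong} exploit drift, but come without matching lower bounds. For the related problem of optimizing a two-level average with $m$ blocks of size $D$, the complexity in \cite{msvr} scales as $m\sqrt D$, which is $n^{3/4}$ when $m=D$.

The one-layer upper bounds in Theorem~\ref{thm:main} are familiar from variance reduction \cite{reddi,sarah,spider}. The rate $\delta/\eps^2$ also appears in dynamic trace estimation \cite{dm,wzz}; see \cite{gks} for recent work on slowly varying sequences. The tracking tree borrows nested time scales from \cite{snvrg} and randomly assigned precisions from \cite{ako}.

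Switching to fresh copies \cite{bjwy} and hiding copies by differential privacy \cite{hassidim} are standard defenses against adaptive inputs. Kaplan et al.\ \cite{kmns} and Beimel et al.\ \cite{beimel} separate oblivious from adaptive adversaries using the encrypted fingerprinting attacks of \cite{hu,su}. The closest idea to our lower bound is in \cite{beimel}, where data sit in boxes that are expensive to open, relative to a random oracle or a cryptographic assumption. Here the boxes are built unconditionally from averaging and a Lipschitz layer, and the drift bound fixes how often they can be renewed. That balance gives the tight exponents. For ReLU layers we use results on a variant of Forrelation \cite{aa,tal,ssw}, which were proved to separate quantum from randomized query complexity.

\section{Conclusion}

We determined, up to logarithms, how many node evaluations a GNN sampler needs under bounded drift. The answer depends on what the dynamics can observe, it changes between one layer and two, and it requires bias.

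The results have limits. Cost is averaged over time, and the hidden power of the logarithm grows with depth. The lower bounds concern the worst dynamics that the drift bound permits, and we do not claim that SGD on a natural loss behaves this way. The networks in Theorem~\ref{thm:relu} have exponential width. The output-aware cost for two-layer ReLU networks remains open.

\appendix

\section{The Proof of Lemma~\ref{lem:tree} (Tracking Tree)}

\begin{proof}
\emph{Cost.} Give a cell of level $j<J$ the weight $4^{-j}$, and an anchor the weight $0$. A cell $(v,l,j)$ and its descendants have total weight at most $(3J)^l4^{-j}$. This is clear for $l=0$, and the inductive step is
\[
4^{-j}+\sum_{i=j}^{J-1}4^{i-j}\cdot2(3J)^{l-1}4^{-i}\le(3J)^l4^{-j}.
\]
A cell of level $j<J$ makes $\tau_J/\tau_j\le R2^{-j}\le R^24^{-j}$ queries per period. Summing over the tree gives $(3J)^LR^2$.

\emph{Error.} Condition on the data up to step $t$. Let $t_j$ be the last refresh time of level $j$, so that $(t-t_j)\delta\le2^j\eta$. The children of a level-$j$ cell have levels at least $j$, so they have not changed since $t_j$. Both facts also hold when $t_j=t$ for all $j<J$.

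Put $B_l=(25J)^{l/2}$. We show by induction on $l$ that a cell $(v,l,j)$ is within $B_l2^j\eta$ of $h^{(l)}_{v,t}$ in root mean square. For exact anchors and for $l=0$, this follows from \eqref{eq:drift} and $l+1\le B_l$. For zero anchors it follows from $R\eta\ge1$.

Now let $l\ge1$ and $j<J$, and let $X$ be the bracket in \eqref{eq:cell}. Write $\bar Y_{u,i}$ for the mean of a cell $(u,l-1,i)$. Since $\bar Y_{u,J}$ is the anchor, the sum telescopes to $\E X=\sum_ua_{vu}\bar Y_{u,j}$. Hence $\norm{\E X-\mu^{(l)}_{v,t}}\le B_{l-1}2^j\eta$. The differences $Y_{i,r}-Y'_{i,r}$ are independent, and each has root mean square at most $3B_{l-1}2^i\eta$. Therefore
\[
\E\norm{X-\E X}^2\le\sum_{i=j}^{J-1}4^{j-i}\cdot9B_{l-1}^24^i\eta^2\le9JB_{l-1}^24^j\eta^2.
\]
Projection does not increase the distance to $\mu^{(l)}_{v,t}$. Using $\sigma^{(l)}_{t_j}$ in place of $\sigma^{(l)}_t$ adds at most $2^j\eta$. So the error is at most $(\sqrt{1+9J}\,B_{l-1}+1)2^j\eta\le B_l2^j\eta$. The last inequality of the lemma is \eqref{eq:eta}.
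\end{proof}

\section{The Proof of Lemma~\ref{lem:protect} (Protected Reuse)}

\begin{proof}
Condition on the adversary's coins and on all earlier periods. Let $\zeta=(\eps/R)^C$ for a large constant $C$, and put
\[
g=\Big\lceil8(L+2)\sqrt R\,\big(\sqrt d+\sqrt{2\ln(1/\zeta)}\big)\Big\rceil.
\]

\emph{Bundles.} A bundle has $\lceil8\ln(1/\zeta)\rceil$ trees. Around each tree's value take the smallest ball that contains more than half of the values. The bundle returns the center of the smallest such ball. If more than half of the values are within $\eps/24$ of $h_t$, this center is within $\eps/8$ of $h_t$. Say that the bundle \emph{fails} at a tick if its error exceeds $\eps/8$. For data independent of the bundle, Lemma~\ref{lem:tree} and the inequalities of Markov and Hoeffding bound the failure probability by $\zeta$.

\emph{Change of measure.} This step is the R\'enyi form of the privacy argument \cite{mironov}. Let $P$ be the joint law of all trees and all values of $y$ in the period. For $b\ge1$, let $P_b$ be the same law when the $b$-th summand is deleted from \eqref{eq:noisy}. The adversary sees only outputs, so under $P_b$ the data are independent of bundle $b$.

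Given the trees and the earlier values of $y$, the next value is Gaussian under both laws. The covariances are both $\rho^2Rg^{-2}I_d$, and the means differ by at most $\rho/g$. So the likelihood ratio of one tick has conditional second moment at most $e^{1/R}$ under $P_b$. Multiplying over the ticks gives $\E_{P_b}(dP/dP_b)^2\le e$. By Cauchy--Schwarz,
\[
P(\text{bundle $b$ fails at some tick})\le\sqrt{eR\zeta}.
\]
Bundle $0$ is used only at the first tick, whose data are independent of it. By Gaussian concentration and the choice of $g$, each noise vector has norm above $\eps/8$ with probability at most $\zeta$. All these bad events together have probability at most $(g+1)\sqrt{eR\zeta}+R\zeta$. Since $d\le R$, this is at most $\eps^2/8$ for large $C$.

\emph{Accuracy.} Outside the bad events, $\norm{y-h_t}\le\eps/4$ at every tick, by induction. Indeed, the target moves by at most $(L+1)\tau_0\delta\le(L+1)\eps$ between ticks. So $\norm{Z^b-y}\le\rho$, the projections in \eqref{eq:noisy} are inactive, and the new error is at most $\eps/8+\eps/8$. Holding the output until the next tick adds at most $(L+1)\eta$. The error of $\Pi_1(y)$ never exceeds $2$, so its mean square is at most $(\eps/4+\eps/48)^2+4\eps^2/8\le\eps^2$.

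\emph{One layer.} We use the recursive estimator of \cite{sarah,spider} for $\mu^{(1)}_{v_*,t}$. At the start of a period, let $\hat\mu$ be exact if $R\eta<1$. Otherwise let it be the mean of $R^2$ sampled inputs, whose mean squared error is at most $\eta^2$. At each tick but the last, draw $R$ new neighbors. Query them at this tick and the next, and then add their mean change to $\hat\mu$. At each tick compute $\sigma^{(1)}_t(\Pi_1\hat\mu)$, and release it until the next. This takes at most $4R^2$ queries per period.

The outputs do not depend on a sample before its second evaluation. Hence the data at that evaluation do not depend on it either, and the errors of the increments are martingale differences. If there are any increments, then $\tau_J\delta=R\eta$, and their total variance is at most $(\tau_J/\tau_0)(\tau_0\delta)^2/R\le\eta\eps$. The root mean square error is at most $\sqrt{\eta^2+\eta\eps}+2\eta\le\eps$.
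\end{proof}

\section{The Proof of Lemma~\ref{lem:hard} (Hard Instances)}

All hard graphs are rooted trees with self-loops at the leaves. Only leaves have nonzero inputs. The layer maps are fixed and known, so only leaf queries are informative.

\subsection{Epochs}

Fix $\gamma\in(0,1)$, put $A=4\eps/\sqrt\gamma$, and suppose $(w+1)A\le1$. We measure embeddings in units of $A$. A layer map $\sigma$ in these units stands for $x\mapsto A\sigma(x/A)$. Inputs may then have norm up to $w+1$. They may move a distance $2$ during a \emph{slot} of $M=\lceil2A/\delta\rceil\le3A/\delta$ steps.

The adversary plays \emph{epochs} of $4w$ slots, with new randomness in each. In the first $w$ slots it \emph{loads} the inputs, starting from zero. Then come $w$ \emph{rounds}. A round has one slot in which the inputs move and one in which they are held. In the last $w$ slots the inputs return to zero. All movement is linear in time. Let $H_r$ be the root embedding during the hold slot of round $r$, and let $\bar y_r$ be the mean output in that slot.

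An epoch lasts at most $12/\delta\le T$ steps, so there are at least $T/(8wM)$ complete epochs. Consider a sampler of cost $k$ and error $\eps$. On average over these epochs, it makes at most $8wMk$ queries and has total squared error at most $8wM\eps^2$. In some epoch both expectations are at most twice these bounds. Let $Q$ be the number of queries in that epoch. By Jensen's inequality,
\begin{equation}\label{eq:epoch}
\frac1w\sum_{r=1}^w\E\norm{\bar y_r-H_r}^2\le\gamma,\qquad\text{and}\qquad
k\ge\frac{\sqrt\gamma}{192}\cdot\frac\delta\eps\cdot\frac{\E Q}{w}.
\end{equation}
It remains to show that the first inequality forces $\E Q=\Omega(w^2G(w))$. Earlier epochs carry no information about this one.

\subsection{Oblivious and Sample-Aware Adversaries}

Take $\gamma=1/100$. Then $w=1$ is allowed, because $\eps\le1/80$. A path of $L$ nodes starts at the root, and its last node averages $N$ scalar leaves. All layer maps are the identity. Each leaf has an independent offset $o_i$ with density $f(x)=w^{-1}\cos^2(\pi x/2w)$ on $[-w,w]$. For $|\Delta|\le2$,
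\[
\int\big(\sqrt{f(x)}-\sqrt{f(x-\Delta)}\big)^2dx\le\Delta^2\int\big((\sqrt f)'\big)^2\le\frac{\pi^2}{w^2}.
\]
Let $b$ be a uniform sign and $q=w^2/100$. Suppose a test sees at most $q$ values $o_i+\theta_ib$, with distinct $i$ and adaptively chosen $\theta_i\in[0,1]$. Each value has conditional Hellinger affinity at least $1-5/w^2$ between the two signs. So the whole experiment has affinity at least $19/20$ and total variation distance below $1/3$. Hence
\begin{equation}\label{eq:test}
\text{the test finds $b$ with probability at most }2/3.
\end{equation}
This remains true if the test is afterwards given the offsets of all other leaves.

\emph{Oblivious.} Take $N=w^2$. Load leaf $i$ to $o_i+b$ and keep it there through all rounds. A query at any step of the epoch, current or past, reveals at most this number. Fix a round $r$ with mean squared error at most $\gamma$. Let $\phi$ be the fraction of leaves not queried by its end. Then $H_r=H'+\phi b$, where $H'$ is determined by the answers and the offsets of the unqueried leaves.

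Consider the test that gives up if more than $q$ queries are requested, and otherwise returns $\sgn(\bar y_r-H')$. It is correct if $Q\le q$ and $|\bar y_r-H_r|<1/2$. By \eqref{eq:test}, $\Pr(Q>q)\ge1/3-4\gamma\ge1/4$. Thus $\E Q\ge w^2/400$.

\emph{Sample-aware.} Take $N=w^3$ and load leaf $i$ to $o_i$. In round $r$, move it from $o_i+b_{r-1}$ to $o_i+b_r$. Here $b_0=0$ and the other $b_r$ are independent uniform signs. As an exception, a leaf that has been queried stays at the observed value until the rounds end.

Condition on the sampler's view before round $r$ and on $b_1,\dots,b_{r-1}$. Only first queries are informative, and each reveals a value $o_i+\theta_ib_r$ with a new offset. Again $H_r=H'+\phi b_r$. Apply the same test to the $Q_r$ queries of round $r$. It is correct if $Q_r\le q$, $Q\le N/2$ and $|\bar y_r-H_r|<1/2$. Averaging \eqref{eq:test} over $r$ gives
\[
\frac14\le\Pr(Q>N/2)+\frac1w\sum_r\Pr(Q_r>q)\le\frac{102\,\E Q}{w^3}.
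\]
This proves Lemma~\ref{lem:hard} in the first and third cases of \eqref{eq:G}.

\subsection{Output-Aware Adversaries: Tracing the Sample}\label{app:trace}

Let $L\ge2$. There are $m$ \emph{middle nodes}, each averaging its own $D\le w^2$ leaves. Each passes its embedding up a private path of $L-2$ further nodes. The root averages the $m$ results.

Independently for each middle node $v$, the adversary draws independent uniform \emph{pads} $\pi_{1,v},\dots,\pi_{w,v}\in\{\pm1\}^d$. It also draws \emph{shares} $s_{v,1},\dots,s_{v,D}\in\{\pm1\}^{dw}$, whose law depends on the pads. Independently of these, for each round $r$ it draws $p_r$ uniformly from $[-1,1]^d$. Given $p_r$, it draws vectors $c_{r,v}\in\{\pm1\}^d$ of mean $p_r$, with all entries independent.

Each middle node is \emph{active} or \emph{muted}. Put $z_{r,v}=\pi_{r,v}\odot c_{r,v}$ if $v$ is active in round $r$, and $z_{r,v}=0$ otherwise. Here $\odot$ is the entrywise product. In round $r$, leaf $i$ of $v$ is moved to
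\[
\big(\sqrt D\,e_i\otimes\enc(s_{v,i}),\ \msg(r,z_{r,v})\big),
\]
where $\enc$ and $\msg$ are fixed maps with $\norm{\enc}=1$ and $\norm{\msg}\le1$. The first component is set during loading. So during the hold slot, node $v$ receives the aggregate $(\key_v,\msg(r,z_{r,v}))$, where
\[
\key_v=D^{-1/2}\sum_i e_i\otimes\enc(s_{v,i})
\]
is a unit vector.

A \emph{$(\kappa,\beta,q)$-lock}, with $\kappa,\beta\in(0,1]$, is a choice of the law of the shares, of $\enc$ and $\msg$, and of the layer maps, with two properties.
\begin{itemize}
\item \textbf{Decoding.} We have $H_r=\frac{\kappa}{m\sqrt d}\sum_{v\text{ active}}\psi_{r,v}\odot c_{r,v}$. The entries of the $\psi_{r,v}$ are i.i.d.\ in $[-1,1]$ with mean $\beta$, and are independent of all $p_r$ and $c_{r,v}$.
\item \textbf{Secrecy.} Fix any value of the pads of a node. No procedure that adaptively reads at most $q$ of its shares distinguishes them from independent uniform strings with advantage above $\beta^2/100$.
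\end{itemize}

\begin{lemma}[Tracing]\label{lem:trace}
Take a $(\kappa,\beta,q)$-lock. Put $\gamma=(\kappa\beta)^2/60$, $\lambda=20/\beta$ and
\[
m=\Big\lfloor\frac{\min\{\sqrt{dw},w\}}{12(\lambda+4)}\Big\rfloor,
\]
and assume $m\ge60/\beta^2$. There is an output-aware muting rule under which the error bound in \eqref{eq:epoch} implies $\E Q\ge3\beta^2mq/100$.
\end{lemma}

\begin{proof}
Let $\hat p_r$ be the projection of $\sqrt d\,\bar y_r/(\kappa\beta)$ onto $[-1,1]^d$. All nodes start active, with score $S_v=0$. After round $r$, add $\langle\hat p_r-p_r,c_{r,v}-p_r\rangle$ to the score of each active node. Mute a node for the rest of the epoch once $S_v>\lambda\sqrt{dw}$. This rule uses only the outputs and the adversary's own coins.

\emph{Step 1: the sampler cannot keep estimating $p_r$.} We use the fingerprinting inequality of \cite{bsu}. Let $p$ be uniform on $[-1,1]$. Given $p$, let $c_1,c_2,\dots$ be finitely many independent signs of mean $p$. Let $F$ be a function of these signs, and put $\bar F(p)=\E[F\mid p]$. Differentiating the likelihood and then integrating by parts gives
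\[
\E\Big[(F-p)\sum_v(c_v-p)\Big]=\E\big[(1-p^2)\bar F'(p)\big]=2\E[pF]\ge\tfrac13-\E(F-p)^2.
\]
Apply this to each coordinate of each round, conditionally on all other randomness. The active set is then fixed, and that coordinate of $\hat p_r$ is a function of the corresponding signs of the active nodes. No score ever exceeds $\lambda\sqrt{dw}+4d$. So
\[
\sum_r\Big(\frac d3-\E\norm{\hat p_r-p_r}^2\Big)\le\E\sum_vS_v\le m(\lambda\sqrt{dw}+4d)\le\frac{dw}{12}.
\]
Hence $\frac1{dw}\sum_r\E\norm{\hat p_r-p_r}^2\ge1/4$.

\emph{Step 2: many nodes are muted.} Let $\phi$ be the final fraction of muted nodes. Put $\bar c_r=(\beta m)^{-1}\sum_v\psi_{r,v}\odot c_{r,v}$, summed over all $v$. By decoding, $\E\norm{\bar c_r-p_r}^2\le d/(\beta^2m)$ and $\norm{\sqrt d\,H_r/(\kappa\beta)-\bar c_r}\le\sqrt d\,\phi/\beta$. Together with Step 1 and \eqref{eq:epoch}, this gives
\[
\frac14\le\frac{3\gamma}{(\kappa\beta)^2}+\frac{3\E\phi^2}{\beta^2}+\frac3{\beta^2m}\le\frac1{10}+\frac{3\E\phi}{\beta^2}.
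\]
So $\E\phi\ge\beta^2/20$.

\emph{Step 3: a node is rarely muted unless its shares were read.} Fix $v$. Let $\mathcal E_v$ be the event that $v$ becomes muted at a time when at most $q$ of its leaves have been queried in the epoch. A query to a leaf of $v$, at the current step or an earlier one, reveals at most one share and the vectors $z_{r,v}$ used so far. Thus, given the pads, $\mathcal E_v$ is decided by a procedure that simulates the game and reads at most $q$ shares of $v$. By secrecy, $\Pr(\mathcal E_v)$ changes by at most $\beta^2/100$ if these shares are replaced by uniform strings independent of the pads.

After the replacement, $\pi_{r,v}$ enters the game only through $z_{r,v}$. It is uniform, so $z_{r,v}$ carries no information about $c_{r,v}$. Therefore, given the earlier rounds, $p_r$ and $\hat p_r$, the entries of $c_{r,v}$ are independent with mean $p_r$. So $S_v$ is a martingale whose increments have variance at most $4d$. By Kolmogorov's inequality it exceeds $\lambda\sqrt{dw}$ with probability at most $4/\lambda^2=\beta^2/100$.

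In the real game, then, $\Pr(\mathcal E_v)\le\beta^2/50$. A muted node outside $\mathcal E_v$ accounts for more than $q$ queries. Hence $\E Q\ge qm(\beta^2/20-\beta^2/50)$.
\end{proof}

\subsection{A Lock with One Lipschitz Layer}

We use Shamir's secret sharing \cite{shamir}. Let $w\ge5$, $D=w^2$ and $q=\lfloor D/2\rfloor$. Identify $\{\pm1\}^{dw}$ with the field of $2^{dw}>D$ elements. Draw a uniform polynomial $P$ of degree at most $q$. Read $P(0)$ as the pads $\pi_1(P),\dots,\pi_w(P)$. The shares are the values of $P$ at $D$ fixed distinct nonzero points. Given $P(0)$ and fewer than $q$ shares, any further share is uniform. So secrecy holds with advantage zero.

Let $\enc$ be a sign-valued code of relative distance $1/4$, scaled to unit norm. By the Gilbert--Varshamov bound, length $O(dw)$ suffices. Distinct codewords are at distance at least $1$. Distinct polynomials differ in at least $D/2$ shares, so their keys are at distance at least $1/\sqrt2$. Put $\msg(r,z)=e_r\otimes z/\sqrt d$. For $z\in\{\pm1\}^d\cup\{0\}$ define
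\[
\sigma\big(\key(P),\msg(r,z)\big)=\frac{\pi_r(P)\odot z}{4\sqrt d},\qquad\sigma(0)=0.
\]
Among points with the same $P$ and $r$, this map shrinks distances by a factor of $4$. Any other two distinct points are at distance at least $1/\sqrt2$, while their images are within $1/2$. So $\sigma$ is $1$-Lipschitz on this finite set. By Kirszbraun's theorem it extends to a $1$-Lipschitz map on the whole space.

Use this map as the first layer and the identity as all others. This is a $(1/4,1,\lfloor w^2/2\rfloor)$-lock with $\psi\equiv1$. For $w\ge w_0$, Lemma~\ref{lem:trace} gives $\E Q=\Omega(w^2G(w))$. The graph has $m(D+L-1)+1\le(L+1)w^2G(w)$ nodes. With \eqref{eq:epoch}, this completes the proof of Lemma~\ref{lem:hard}. \qed

\section{The Proof of Theorem~\ref{thm:main} (Minimax Cost)}

\begin{proof}
Let $R_n\ge1$ solve $R_n^2G(R_n)=n$, and put $R_*=\min\{R_n,1/\eps\}$. In the three cases of \eqref{eq:G}, $R_n$ equals $n^{1/2}$, $\max\{n^{2/5}d^{-1/5},n^{1/3}\}$ and $n^{1/3}$. Since $RG(R)$ is increasing, $\Phi=R_*G(R_*)$ in each case. Also $G$ is nondecreasing and $G(R)/R$ is nonincreasing.

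\emph{Upper bound.} Let $R$ be the least power of two that is at least $\max\{2,\min\{R_n,1/\eta\}\}$. Then $R\le2/\eta$ and $R=\tO(R_*)$. The error bound follows from Lemmas~\ref{lem:tree} and~\ref{lem:protect}. In the last branch of Algorithm~\ref{alg}, each tree is drawn after the data of its tick are fixed. So Lemma~\ref{lem:tree} applies against any adversary, and holding the output adds at most $(L+1)\eta$.

A full pass is made only if $R\eta<1$. In that case $R\ge R_n$, so $n\le R^2G(R)$. Hence a period takes $\tO(R^2G(R))$ queries in all. Since $\tau_J\le2/\delta\le T$, there are at most $2T/\tau_J\le2T\delta/(R\eta)$ periods. The cost is $\tO((\delta/\eta)RG(R))=\tO((\delta/\eps)\Phi)$.

\emph{Lower bound.} Put $w=\lfloor c'R_*\rfloor$ for a small constant $c'$. Then $w\le c/\eps$ and $(L+1)w^2G(w)\le n$. If $w\ge w_0$, Lemma~\ref{lem:hard} gives the claim. Otherwise $\Phi=O(1)$, and the oblivious instance with $w=1$ suffices. The oblivious and output-aware arguments already allowed queries to earlier steps.
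\end{proof}

\section{The Proof of Theorem~\ref{thm:relu} (ReLU Networks)}

We build a lock from ReLU layers. Fix an integer $K\ge5$ with $8/K<\alpha$. Put $N=\lfloor w^2/K\rfloor$ and $D=KN$. We may assume $d\le w$, because using only $\min\{d,w\}$ output coordinates leaves $G(w)$ unchanged.

\textbf{Two known results.} Let $U$ be an orthogonal $N\times N$ matrix, and let $\xi^1,\dots,\xi^{K-1}$ be independent standard Gaussian vectors in $\R^N$. Let $\mathcal D_U$ be the law of $x=(x^1,\dots,x^K)\in\{\pm1\}^D$, where
\[
x^1=\sgn\xi^1,\qquad x^b=\sgn(U^\top\xi^{b-1})\odot\sgn\xi^b\quad(1<b<K),\qquad x^K=\sgn(U^\top\xi^{K-1}).
\]
We use the following, with $C$ an absolute constant.
\begin{itemize}
\item (Tal \cite{tal}.) For all large $N$ there is a $U$ with this property. For every set $S$ of $\ell\ge1$ coordinates, the moment $\E_{\mathcal D_U}\prod_{i\in S}x_i$ vanishes if $\ell<K$. Otherwise its absolute value is at most $(C\ell\log N/N)^{\ell(1-1/K)/2}$.
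\item (Sherstov, Storozhenko and Wu \cite{ssw}.) For a Boolean decision tree of depth $q$ on $D$ variables, the absolute values of the Fourier coefficients of order $\ell\ge1$ sum to at most $C^\ell\sqrt{\binom q\ell(1+\log D)^{\ell-1}}$.
\end{itemize}

\textbf{Shares and secrecy.} For each $(r,j)\in[w]\times[d]$, draw an independent string from $\mathcal D_U$, and multiply its first block by the $j$-th entry of the pad $\pi_r$. Let $s_i(r,j)$ be bit $i$ of the result. Put $q=\lfloor N^{1-4/K}\rfloor$.

Negating a block does not change the absolute moments. Expand a depth-$q$ decision tree in the Fourier basis, and use the two results with $\binom q\ell\le(eq/\ell)^\ell$. Its advantage in telling one such string from a uniform one is at most
\[
\sum_{\ell\ge K}\Big(\frac{C_K\,q\log^2N}{N^{1-1/K}}\Big)^{\ell/2}=O_K\big(N^{-3/2}\log^KN\big).
\]
Reading a share reveals one bit of each of the $dw\le2KN$ strings. Replace the strings by uniform ones, one at a time. With the other strings and the coins fixed, the procedure is a depth-$q$ decision tree in the string being replaced. So the total advantage is $O_K(N^{-1/2}\log^KN)$, which tends to zero.

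\textbf{A statistic that recovers the pad.} Let $\clip$ truncate each entry to $[-1,1]$. Put $\beta_1=1$ and $\beta_{b+1}=\beta_b^2/4$. Define
\begin{equation}\label{eq:psi}
f^1=x^1,\qquad f^{b+1}=x^{b+1}\odot\clip\big(\tfrac{\beta_b}2U^\top f^b\big),\qquad\psi(x)=\frac1N\sum_if^K_i.
\end{equation}
This is a clipped version of the statistic in \cite{tal}. It lies in $[-1,1]$ and changes sign when $x^1$ is negated. We claim that $\beta:=\E_{\mathcal D_U}\psi\ge\beta_K$.

Write $f^b=u^b\odot\sgn\xi^b$ for $b<K$, and $f^K=u^K$. Then $u^1$ is the all-ones vector, and
\[
u^{b+1}=\sgn(U^\top\xi^b)\odot\clip\big(\tfrac{\beta_b}2U^\top f^b\big).
\]
So $u^b$ has entries in $[-1,1]$ and is independent of $\xi^b$. Suppose $\E u^b_i\ge\beta_b$ for all $i$. Fix a coordinate $a$, and put $X=(U^\top f^b)_a$. Then $\E X^2\le1$. Standard Gaussians with correlation $\theta$ have signs with correlation $\frac2\pi\arcsin\theta$, so
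\[
\E\big[\sgn\big((U^\top\xi^b)_a\big)X\big]=\frac2\pi\sum_iU_{ia}\arcsin(U_{ia})\,\E u^b_i\ge\frac2\pi\beta_b.
\]
Truncating $X$ at $B=2/\beta_b$ changes this by at most $\E(|X|-B)_+\le\E X^2/(4B)\le\beta_b/8$. Hence $\E u^{b+1}_a\ge\frac{\beta_b}2(\frac2\pi-\frac18)\beta_b\ge\beta_{b+1}$. The claim follows by induction.

\textbf{The network.} Represent a real function $F$ on a finite set $\Omega$ by the vector $F/\sqrt{|\Omega|}$. Adding a dummy argument and averaging over an argument are then linear maps of norm $1$. Restricting to one of $K$ equal blocks has norm $\sqrt K$. If $F'$ takes values in $\{0,\pm1\}$, then
\begin{equation}\label{eq:product}
F'\cdot\clip(F)=\tfrac12\big(|F+F'|-|F-F'|\big).
\end{equation}
The right side is positively homogeneous, so it can be applied to the representing vectors. Since $|x|=\relu(x)+\relu(-x)$, it takes one ReLU layer and linear maps of norm $O(1)$. The identity $x=\relu(x)-\relu(-x)$ carries other values through the layer.

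Let $\enc(s)$ represent the function $\chi_s(S)=\prod_{(r,j)\in S}s(r,j)$ of a subset $S\subseteq[w]\times[d]$. These functions are sign-valued and orthonormal. Let $\omega_1,\dots,\omega_w$ be sign-valued orthonormal functions of another finite variable $\nu$, such as Walsh functions. Let $\msg(r,z)$ be $1/\sqrt2$ times the pair of vectors representing $\omega_r$ and $j\mapsto z_j$. The key represents $(i,S)\mapsto\chi_{s_i}(S)$. From the aggregate at a middle node, the network computes the following.
\begin{enumerate}
\item By \eqref{eq:product}, form $F_1(i,j,S,\nu)=\chi_{s_i}(S)\,\omega_r(\nu)$, where $j\in[d]$ is a dummy argument.
\item On each slice $(i,j)$, apply the fixed orthogonal map that multiplies $\chi_s\otimes\omega_{r'}$ by $s(r',j)$, for all $s$ and $r'$, and fixes the orthogonal complement. The result is $F_2=s_i(r,j)F_1$.
\item Form $F_1F_2$ and average over $S$ and $\nu$. This leaves $(i,j)\mapsto s_i(r,j)$, the $d$ strings of round $r$.
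\item Run \eqref{eq:psi} on these strings in parallel, and multiply the $j$-th result by $z_j$. Both operations use \eqref{eq:product}.
\end{enumerate}
For a muted node the result is zero. For an active node the pad cancels. The result then represents $\psi_{r,v}\odot c_{r,v}$, where the entries of $\psi_{r,v}$ are the values of $\psi$ on the strings as they were before the pads were applied.

The computation has $O(K)$ ReLU layers, no bias terms, and a final linear map. All matrices have norm $O_K(1)$. Dividing each by this bound multiplies the output by a constant $\kappa=\kappa(K)\in(0,1]$. Place the ReLU layers along the private paths of Section~\ref{app:trace}, and the linear map at the root. Any remaining layers use $W=I$, which fixes nonnegative vectors. For large $w$ this is a $(\kappa,\beta,q)$-lock with $\beta\ge\beta_K$ and $q=\Omega_K(w^{2-8/K})$.

\textbf{Conclusion of the proof.} Take $w=\lfloor c'R_*\rfloor$, with $c'$ small in terms of $K$ and $L$. Since $R_*\le\Phi\le R_*^2$, this $w$ is large when $\Phi$ is. Lemma~\ref{lem:trace} and \eqref{eq:epoch} give
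\[
k=\Omega_{K,L}\big((\delta/\eps)\,G(w)\,w^{1-8/K}\big)=\Omega_{K,L}\big((\delta/\eps)\,\Phi^{1-8/K}\big).
\]
For large $\Phi$ this is at least $(\delta/\eps)\Phi^{1-\alpha}$. \qed

\section{The Proof of Theorem~\ref{thm:bias} (Bias Is Necessary)}

\begin{proof}
The root averages $N=n-1$ leaves. If $k>N/12$ we are done, because $\delta\le\eps$. Otherwise put $\tau=\lfloor\min\{1/\delta,N/(12k)\}\rfloor\ge1$. Use epochs of $3\tau$ steps, each with new independent uniform signs $s_i$. Leaf $i$ moves from $0$ to $\delta\tau s_i$ in $\tau$ steps, is held for $\tau$ steps, and returns to $0$.

Fix a hold step $t$ and condition on the sampler's history before it. Let $I$ be the set of leaves not yet queried in this epoch. Their signs are independent and uniform. Let $I'\subseteq I$ be those queried at step $t$, and put $Z_t=\sum_{i\in I'}s_i$. By Wald's identities, $\E Z_t=0$ and $\E Z_t^2=\E|I'|$.

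The signs in $I\setminus I'$ are still uniform given everything the sampler has seen. Together with unbiasedness, this gives
\[
\E[y_tZ_t]=\sum_{i\in I}\E[y_ts_i]=\sum_{i\in I}\E[h_ts_i]=\frac{\delta\tau|I|}N,\qquad
\E[h_tZ_t]=\frac{\delta\tau\,\E|I'|}N.
\]
So $\E[(y_t-h_t)Z_t]=\delta\tau\,\E\phi_t$, where $\phi_t$ is the fraction of leaves still unqueried after step $t$.

Now remove the conditioning and sum over the hold steps of complete epochs. There are at least $T/6$ such steps, and $\sum_t\E(1-\phi_t)\le\tau kT/N\le T/12$. By Cauchy--Schwarz,
\[
\frac{\delta\tau T}{12}\le\sum_t\E[(y_t-h_t)Z_t]\le\sqrt{T\eps^2}\,\sqrt{kT}.
\]
Thus $\eps\sqrt k\ge\frac1{24}\min\{1,\delta N/(12k)\}$, which is the claim.
\end{proof}

\end{document}
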